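# Splitting Poisson or Hawkes spike trains into two matching halves: a bounded discrepancy and its asymptotic value

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely two halves of a sample of $n$ i.i.d. spike trains can agree when the halves are chosen after seeing the data. Agreement is measured by the largest difference, over time, between their aggregated spike counts. The law of a trial is fixed and $n$ tends to infinity. We assume suitable bounds on the factorial moment densities, and that empty trials and one-spike trials occur at a positive rate. We prove that a polynomial-time procedure then finds two halves whose difference is bounded independently of $n$. This covers inhomogeneous Poisson processes and multivariate Hawkes processes with positive spontaneous rates and bounded interaction functions of either sign. We also bound the best possible difference from both sides. It is asymptotically $\pi\sqrt{\Lambda/(8\log 2)}$, where $\Lambda$ is the mean count per trial, for Poisson processes with large $\Lambda$ and for stable Hawkes networks with finite memory observed on a long window. A law with at most three spikes per trial shows that the density assumption cannot simply be dropped.

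## 1 Introduction

Spike trains are usually recorded over repeated trials and then superposed. To test the inhomogeneous Poisson model, Reynaud-Bouret, Tuleau-Malot, Rivoirard and Grammont [1] compare the superposition of a sub-sample of trials with that of the whole sample. Their aggregated test has two unusual features. It may reject because the agreement is *too good*, and the sub-sample is sometimes selected by the user. This suggests a question: how good can the agreement be made by selecting the sub-sample, and does the answer depend on whether the trials are Poisson or Hawkes processes?

A sub-sample of size $o(n)$ may ignore almost all the data. For instance, it may consist of one-spike trials placed near the quantiles of the superposition. We therefore consider a half of the sample, so that every trial weighs on one side or the other. For a random half, the counts of the two sides differ by an amount of order $\sqrt n$. Improving on this is not a local matter, because moving one trial changes the difference at all of its spikes.

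The closest earlier work concerns the discrepancy of permutations. If each trial has one spike in each of $k$ successive epochs, we must balance all initial segments of $k$ orderings of the trials. Bohus [2] obtained the bound $O(k\log n)$, and Spencer, Srinivasan and Tetali [3] improved it to $O(\sqrt k\log n)$. Newman and Nikolov [4] showed that $\log n$ is necessary in the worst case already for $k=3$, which disproved a conjecture of Beck (see also [5] and the recent account [6]). Random inputs are treated in [7] for a different prefix problem, with bounds that grow with the length of the input. We know of no published bound independent of $n$ for Poisson or Hawkes trials.

We prove such a bound, by an efficient procedure, under assumptions that allow strong dependence between the spikes of a trial. We then compare the best value with the mean count $\Lambda$. For the Poisson and stable Hawkes models it is close to $1.334\sqrt\Lambda$ when $\Lambda$ is large. Excitation and inhibition affect it, to first order, only through $\Lambda$.

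The main tool is a repair step. It turns any nearly balanced split that fails at a small enough fraction of the spikes into a split that fails nowhere, at a cost of 20 spikes whatever the model. Its ingredients are Łuczak's closure argument [8] and the absorbing method [9]. The repair step allows us to replace the true law by a jittered one, in the sense of [10]. There we combine a second moment bound with concentration, following Frieze [11]. The overlap computation is in the spirit of [12], and the sharp constant comes from a lattice version of an eigenvalue bound of Hooker and Protter [13]. Our count of failures is close to the count of discarded steps in [14].

Section 2 describes the problem and Section 3 gives the general results. Sections 4 and 5 treat Poisson and Hawkes processes. All proofs are in the Additional Files.

**Notations:** The trials $N^{(1)},\dots,N^{(n)}$ are i.i.d. copies of a point process $N$ on $[0,T]$, and $n$ is even. We write $N(B)$ for the number of spikes in $B$, $|N|=N([0,T])$ and $\Lambda=\mathbb E|N|$. For a subset $B$ of the line, $|B|$ is its length. *With high probability* (w.h.p.) means with probability tending to 1 as $n\to\infty$, the law of $N$ being fixed. Finally,
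$$a=\frac{\pi}{\sqrt{8\log 2}}\approx 1.334 .$$

## 2 Description of the problem

### 2.1 Discrepancy of a split

A *half* is a set $\mathcal S\subset\{1,\dots,n\}$ of size $n/2$. We give the sign $+1$ to the trials in $\mathcal S$ and $-1$ to the others, and set
$$\Delta_{\mathcal S}(t)=\sum_{i\in\mathcal S}N^{(i)}([0,t])-\sum_{i\notin\mathcal S}N^{(i)}([0,t]),\qquad D_n=\min_{\mathcal S}\|\Delta_{\mathcal S}\|_\infty ,$$
where the minimum is over halves.

### 2.2 Assumptions

**(A1)** There is $C$ such that, for every $k\ge1$, the $k$th factorial moment measure of $N$ has a density bounded by $k!\,C^k$.

**(A2)** We have $p_0:=\mathbb P(|N|=0)>0$, and there is $\delta>0$ such that $\mathbb P(|N|=N(B)=1)\ge\delta|B|$ for every Borel set $B\subset[0,T]$.

Under (A1), all moments of $|N|$ are finite and all spikes of the sample are almost surely distinct. Moreover,
$$\mathbb P(N(B)\ge k)\le \mathbb E\binom{N(B)}{k}\le (C|B|)^k. \tag{1}$$

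## 3 General point processes

### 3.1 A splitting procedure

The *reserve* consists of the one-spike trials among the first $n/2$ trials. The other non-empty trials, and their spikes, are called *ordinary*.

Given signs for the ordinary trials, list their spikes in time order and record the sign of each. This gives a *word* $\xi$ with letters $\pm1$. A *$K$-target* is a sequence $y$ of the same length, with entries in $\{-1,0,1\}$, whose partial sums lie in $[-K,K]$ and whose total is 0. The $j$th spike is a *defect* if $y_j\ne\xi_j$. We write $Y(t)$ for the sum of the $y_j$ over the ordinary spikes in $[0,t]$.

The procedure depends on an integer $\ell$.

1. Sign the ordinary trials by independent fair coins. Cut the word into blocks of $\ell$ letters, the last one possibly shorter. In a block with sum $s$, replace $|s|$ letters of the majority sign by 0. This gives an $\ell$-target $y$.

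2. Cut $[0,T]$ into *cells*, just after every tenth reserve spike. Let $\mathcal B$ be the set of cells containing a defect. As long as some cell outside $\mathcal B$ contains at least three spikes of ordinary trials that have a spike in $\mathcal B$, add that cell to $\mathcal B$.

3. Order $\mathcal B$ as $c_1,\dots,c_b$ so that at most four ordinary spikes of $c_l$ belong to a trial with another spike in $c_1\cup\dots\cup c_l$. To do so, choose $c_b$ first, then $c_{b-1}$, and so on. The other ordinary spikes of $c_l$ are called *private*.

4. If a private spike has $y_j\neq0$, give its trial the sign $y_j$. In each cell, give alternating signs, in time order, to the trials of the private spikes with $y_j=0$. The other ordinary trials keep their signs.

5. From left to right, sign the ten reserve trials of each cell so that $\Delta_{\mathcal S}-Y\in\{0,1\}$ at the end of the cell. The last cell has fewer than ten, which are signed arbitrarily.

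6. Sign the empty trials so that $\mathcal S$ is a half.

If a step cannot be completed, return any half. The running time is polynomial in $n$ and the number of spikes.

**Theorem 1.** *Assume (A1) and (A2). There is $\ell_0$, depending only on the law of $N$, such that for every fixed $\ell\ge\ell_0$ the procedure returns w.h.p. a half with $\|\Delta_{\mathcal S}\|_\infty\le\ell+20$.*

The proof is in Additional File 1. It is not necessary to know $\ell_0$: one can try every $\ell$ up to the number of spikes and keep the best output.

Let $L$ be the total number of spikes and $F_n$ their empirical distribution function. Computed on a half with $\hat F=F_n$, the aggregated statistic of [1] is
$$Z^a=\frac{\sup_t|\Delta_{\mathcal S}(t)-F_n(t)\Delta_{\mathcal S}(T)|}{\sqrt{2(L+\Delta_{\mathcal S}(T))}} .$$
For the half of Theorem 1, $Z^a=O(n^{-1/2})$. The Kolmogorov distribution function at $x$ is of order $x^{-1}e^{-\pi^2/(8x^2)}$ as $x\to0$. Hence the nominal p-value of the test by lower values is w.h.p. at most $e^{-cn}$, for some $c>0$. This does not contradict the level guarantee of [1], which concerns small sub-samples chosen independently of the data.

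### 3.2 Size of the best discrepancy

Let $r$ be the smallest number such that, for every interval $B$,
$$\mathbb E\big[N(B)\,(|N|-\Lambda)_+\big]\le r\,\mathbb E N(B).$$
Thus $r$ bounds the mean amount by which a trial exceeds $\Lambda$ spikes, given that it has a spike at a prescribed time. It is finite under (A1) and (A2).

**Theorem 2.** *For every $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, such that for every law satisfying (A1) and (A2), w.h.p.*
$$a\sqrt{\frac{\Lambda}{1-p_0}}-1\;\le\; D_n\;\le\;(1+\eta)\,a\sqrt{\Lambda+C_\eta r}+C_\eta .$$

The proof is in Additional Files 2 and 3. Neither $C$ nor $\delta$ appears in the bounds. The two bounds are equivalent when $\Lambda\to\infty$ and $r=o(\Lambda)$. The term in $r$ cannot be omitted: mixing a law with empty trials lowers $\Lambda$ without changing the lower bound.

### 3.3 A law without matching halves

**Theorem 3.** *There is a point process on $[0,3]$, with at most three spikes and constant mean intensity, which satisfies (A2) and for which $D_n\to\infty$ in probability.*

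The proof, in Additional File 4, finds the permutations of [4] inside the sample.

## 4 Poisson processes

**Theorem 4.** *Let $N$ be a Poisson process with any integrable intensity and mean count $\Lambda>0$. The conclusions of Theorems 1 and 2 hold, with $1+\sqrt\Lambda$ in place of $r$. In particular, for every $\eta>0$ there is $\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$, then w.h.p.*
$$\Big|\frac{D_n}{a\sqrt\Lambda}-1\Big|\le\eta .$$

The proof is in Additional File 4.

## 5 Hawkes processes

We use the model of [1], started with no spike before time 0. The spike trains $N_1,\dots,N_M$ have conditional intensities
$$\lambda^{(m)}(t)=\Big(\nu^{(m)}+\sum_{m'=1}^M\int_0^{t-}h^{(m)}_{m'}(t-u)\,dN_{m'}(u)\Big)_+ .$$
The $\nu^{(m)}$ are positive. The interaction functions are bounded and may take either sign, so refractory periods are allowed.

**Theorem 5.**

*(i) Each $N_m$ satisfies (A1) and (A2) on any $[0,T]$. So does the process on $[0,MT]$ obtained by placing $N_1,\dots,N_M$ end to end. Hence the procedure finds w.h.p. one half whose discrepancy is bounded, independently of $n$, for all $M$ neurons at once.*

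*(ii) Assume also that the interaction functions vanish outside $(0,A]$ and that the matrix $\Gamma=(\|h^{(m)}_{m'}\|_1)_{m,m'}$ has spectral radius less than 1. Let $N=N_m$ and $\Lambda=\mathbb E N_m([0,T])$. For every $\eta>0$ there is $T_0$ such that, if $T\ge T_0$, then w.h.p.*
$$\Big|\frac{D_n}{a\sqrt\Lambda}-1\Big|\le\eta .$$

The proof is in Additional File 4. For a random half, $\Delta_{\mathcal S}(T)$ has variance $n\operatorname{Var}|N|$. For one self-exciting neuron and large $T$, this exceeds the Poisson value with the same mean by a factor close to $(1-\|h\|_1)^{-2}$. Part (ii) shows that this overdispersion has no first-order effect on the best half.

## 6 Conclusion

Large samples of Poisson or Hawkes trials contain two halves that agree to within a fixed number of spikes, and such halves can be found efficiently. In the regimes of Theorems 4 and 5(ii), the best agreement is the same for both models to first order.

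The results have two limits. The split that attains the upper bound of Theorem 2 is only shown to exist, and the constant of Theorem 1 is much larger. Also, the proofs need many one-spike trials, which are rare when $\Lambda$ is large, so they give no guarantee for a few hundred trials. We leave open whether an efficient procedure can reach the order $\sqrt\Lambda$, and whether (A2) can be removed in general.

## References

1. Reynaud-Bouret P, Tuleau-Malot C, Rivoirard V, Grammont F: Spike trains as (in)homogeneous Poisson processes or Hawkes processes: non-parametric adaptive estimation and goodness-of-fit tests. Preprint.
2. Bohus G: On the discrepancy of 3 permutations. *Random Structures Algorithms* 1990, 1:215–220.
3. Spencer JH, Srinivasan A, Tetali P: The discrepancy of permutation families. Manuscript, 2001.
4. Newman A, Nikolov A: A counterexample to Beck's conjecture on the discrepancy of three permutations. arXiv:1104.2922.
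5. Franks C: A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102.
6. Bansal N, Nikolov A: Discrepancy theory: an algorithmic and geometric perspective. arXiv:2608.00140.
7. Bansal N, Jiang H, Meka R, Singla S, Sinha M: Prefix discrepancy, smoothed analysis, and combinatorial vector balancing. arXiv:2111.07049.
8. Łuczak T: A note on the sharp concentration of the chromatic number of random graphs. *Combinatorica* 1991, 11:295–297.
9. Rödl V, Ruciński A, Szemerédi E: A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* 2006, 15:229–251.
10. Amarasingham A, Harrison MT, Hatsopoulos NG, Geman S: Conditional modeling and the jitter method of spike resampling. *J. Neurophysiol.* 2012, 107:517–531.
11. Frieze AM: On the independence number of random graphs. *Discrete Math.* 1990, 81:171–175.
12. Aubin B, Perkins W, Zdeborová L: Storage capacity in symmetric binary perceptrons. *J. Phys. A* 2019, 52:294003.
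13. Hooker W, Protter MH: Bounds for the first eigenvalue of a rhombic membrane. *J. Math. and Phys.* 1960/61, 39:18–34.
14. Smirnov G, Vershynin R: Discrepancy and Fisher information. arXiv:2605.13107.
15. Brémaud P, Massoulié L: Stability of nonlinear Hawkes processes. *Ann. Probab.* 1996, 24:1563–1588.
16. Kendall DG: Branching processes since 1873. *J. London Math. Soc.* 1966, 41:385–406.
17. Hawkes AG, Oakes D: A cluster process representation of a self-exciting process. *J. Appl. Probab.* 1974, 11:493–503.
18. Last G, Penrose MD: Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 2011, 121:1588–1606.

## 7 Additional Files

### 7.1 Additional File 1: The repair step and proof of Theorem 1

We assume (A1) and (A2). We identify a set $\mathcal B$ of cells with their union, and define
$$X(\mathcal B)=\sum_{i\text{ ordinary}}\big(N^{(i)}(\mathcal B)-1\big)_+ .$$

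**Lemma 1.** *There is $\varepsilon_1>0$ such that w.h.p. every set $\mathcal B$ of $b\le\varepsilon_1n$ cells satisfies $X(\mathcal B)\le2b$.*

*Proof.* We first bound the lengths of the cells. Divide $[0,T]$ into $n$ equal intervals. For $1\le b\le n/2$, at most $(en/b)^{2b}$ sets $U$ are unions of at most $b$ runs of these intervals. The number of reserve spikes in $U$ is binomial with mean at least $\delta n|U|/2$. It is therefore at most $10b$ with probability at most $\exp(10b-\delta n|U|/4)$. If $|U|\ge(52/\delta)(b/n)\log(en/b)$, this is at most $(en/b)^{-3b}$.

Now $\sum_{b\le n/2}(b/en)^b\to0$. Moreover, any $b$ cells contain at most $10b$ reserve spikes, and they contain such a set $U$ that misses at most $2bT/n$ of their length. So w.h.p., for all $b\le n/2$, any $b$ cells have total length at most
$$x_b=C_1\frac bn\log\frac{en}b,\qquad C_1=\frac{52}\delta+2T .$$

Condition on the reserve and its spikes, and assume that this bound holds. The other trials are independent, each with the law of $N$ or of $N$ given $|N|\ne1$. They satisfy (1) with $C'=C/p_0$ in place of $C$. Fix $b\le\varepsilon_1n$ cells and put $u=b/(nC'^2x_b^2)$. If $\varepsilon_1$ is small, then $u\ge1$ and $uC'x_b\le1/2$. For each of these trials,
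$$\mathbb E\,u^{(N^{(i)}(\mathcal B)-1)_+}\le1+\sum_{k\ge2}u^{k-1}(C'x_b)^k\le1+\frac{2b}n .$$
Hence $\mathbb P(X(\mathcal B)\ge2b)\le(e/u)^{2b}$. There are at most $(en/b)^b$ choices of $\mathcal B$, so the lemma fails with probability at most
$$\sum_{1\le b\le\varepsilon_1n}\Big(e^3(C'C_1)^4\,\frac bn\log^4\frac{en}b\Big)^b .$$
For small $\varepsilon_1$, the term of index $b$ is at most $2^{-b}$, and each term tends to 0. So the sum tends to 0. □

**Lemma 2 (repair).** *There is $\varepsilon>0$, depending only on the law of $N$, such that w.h.p. the following holds simultaneously for all $K$, $\sigma$ and $y$. Let $\sigma$ be a signing of the ordinary trials with $|\sum_i\sigma_i|\le\varepsilon n$, and let $y$ be a $K$-target with at most $\varepsilon n$ defects. Then Steps 2–6 can be completed and give a half with $\|\Delta_{\mathcal S}\|_\infty\le K+20$.*

*Proof.* Take $\varepsilon\le\varepsilon_1/4$. We work on the event where Lemma 1 holds, at least $p_0n/2$ trials are empty, and $\sum_i|N^{(i)}|^2\le2n\,\mathbb E|N|^2$.

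*Step 2.* Initially $\mathcal B$ has $b_0\le\varepsilon n$ cells, and each addition increases $X(\mathcal B)$ by at least 3. After $2b_0+1$ additions we would have $X(\mathcal B)\ge6b_0+3$ with $3b_0+1$ cells, contradicting Lemma 1. So the final set has at most $3b_0$ cells.

*Step 3.* Let $\mathcal B'$ be a non-empty subset of $\mathcal B$, with $b'$ cells. At most $2X(\mathcal B')\le4b'$ ordinary spikes of $\mathcal B'$ belong to a trial with another spike in $\mathcal B'$. Some cell of $\mathcal B'$ thus contains at most four of them, and it can be put last. Repeating this gives the required order.

*Step 4.* A trial has at most one private spike. Indeed, of two of its spikes in $\mathcal B$, the one in the later cell of the order is not private, and if they share a cell then neither is. So the new signs are well defined. A trial changes sign only if its private spike is a defect, so at most $\varepsilon n$ trials change.

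Let $\xi'$ be the new word, and consider the partial sums of $\xi'_j-y_j$ within one cell. In a cell of $\mathcal B$, the private spikes contribute at most 1 in absolute value, and the others at most $4\cdot2$. A cell outside $\mathcal B$ has no defect and contains at most two spikes of changed trials. In both cases the partial sums lie in $[-9,9]$.

*Step 5.* Suppose that $\Delta_{\mathcal S}-Y\in\{0,1\}$ at the start of a cell. The ordinary spikes bring this value into $[-9,10]$. Ten signs can add up to any even integer in $[-10,10]$, so they can bring it back to $\{0,1\}$. Inside any cell, including the last, $|\Delta_{\mathcal S}-Y|\le1+9+10$. Hence $\|\Delta_{\mathcal S}\|_\infty\le K+20$ and $|\Delta_{\mathcal S}(T)|\le20$.

*Step 6.* The new signs of the ordinary trials have a sum of absolute value at most $3\varepsilon n$. By Cauchy–Schwarz, the changed trials have at most $n\sqrt{2\varepsilon\mathbb E|N|^2}$ spikes. Since $\sum_jy_j=0$, the sum of the signs of the reserve has absolute value
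$$\Big|\Delta_{\mathcal S}(T)-\sum_j\xi'_j\Big|\le20+2\varepsilon n+2n\sqrt{2\varepsilon\mathbb E|N|^2}.$$
For small $\varepsilon$ and large $n$, the total imbalance is less than $p_0n/2$. It has the same parity as the number of empty trials, because $n$ is even. The empty trials can therefore cancel it. □

**Proof of Theorem 1.** The number of defects in Step 1 is the sum of the absolute values of the block sums. At most $T\sqrt n$ blocks span a time longer than $n^{-1/2}$. By (A1), the expected number of pairs of spikes of one trial at distance at most $n^{-1/2}$, summed over the trials, is $O(\sqrt n)$. Hence w.h.p. only $o(n)$ blocks contain two spikes of the same trial.

Given the data, each other block has an expected absolute sum of at most $\sqrt\ell$. So the conditional mean of the number of defects is w.h.p. at most $\Lambda n/\sqrt\ell+o(n)$. Changing the $i$th coin changes this number by at most $2|N^{(i)}|$, so its conditional variance is w.h.p. $O(n)$ by the Efron–Stein inequality. Also $\sum_i\sigma_i=o(n)$ w.h.p. Lemma 2 therefore applies as soon as $\ell\ge(2\Lambda/\varepsilon)^2$. □

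### 7.2 Additional File 2: Two correlated walks in a strip

For $q\in[-1,1]$, let
$$I(q)=\frac{(1+q)\log(1+q)+(1-q)\log(1-q)}{2\log2}=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)\log2}.$$
This function is convex, with $I(0)=0$ and $I(1)=1$. It satisfies
$$0.72\,q^2\le I(q)\le q^2,\qquad I(q)\ge1-\sqrt{1-q^2}. \tag{2}$$
The first two bounds follow from the series. For the last one, the coefficients of $1-\sqrt{1-q^2}$ are $\binom{2j}j4^{-j}/(2j-1)$. They also add up to 1, and their ratio to those of $I$ increases with $j$. The coefficients of the difference are thus first positive, then negative, with sum 0. So the difference is non-negative.

Fix $K\ge1$ and put $\theta=\pi/(2K+2)$. Let $P$ be the transition matrix of simple random walk killed outside $\{-K,\dots,K\}$. Its eigenvalues are $\cos j\theta$ and its eigenvectors are $x\mapsto\sin(j\theta(x+K+1))$, for $1\le j\le2K+1$. Hence, for even $L$,
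$$\frac{\cos^L\theta}{K+1}\le P^L(0,0)\le\cos^L\theta. \tag{3}$$

Now take two simple random walks from 0 whose simultaneous steps have correlation $q$. Write their positions as $(i+j,\,i-j)$. Then $(i,j)$ makes a horizontal unit step with probability $\alpha=(1+q)/2$, and a vertical one with probability $\beta=(1-q)/2$. Both walks lie in $[-K,K]$ exactly when $|i|+|j|\le K$.

Let $\rho(q)$ be the largest eigenvalue of the transition matrix killed outside this set. The matrix is symmetric and has non-negative entries. So the probability that both walks stay in $[-K,K]$ and are at 0 after $L$ steps is at most $\rho(q)^L$. At $q=0$ the matrix is a restriction of $P\otimes P$, and $\rho(0)=\cos^2\theta$.

**Lemma 3.** *For every $\eta>0$ there is $K_\eta$ such that, for $K\ge K_\eta$ and all $q\in[-1,1]$,*
$$\rho(q)\le\cos^2\theta\,\exp\Big((1+\eta)\frac{\theta^2}2I(q)\Big).$$

*Proof.* Let $f$ be supported in $\{|i|+|j|\le K\}$. Let $E_1(f)$ and $E_2(f)$ be the sums of its squared increments along the horizontal and the vertical edges of $\mathbb Z^2$. Put
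$$Q_q=\frac{\alpha E_1+\beta E_2}{\theta^2},\qquad\mu(q)=\min_{\|f\|=1}Q_q(f).$$
Then $1-\rho(q)=\theta^2\mu(q)/2$. The function $\mu$ is even and concave, so $\mu(q)\le\mu(0)=2\sin^2\theta/\theta^2\le2$. Since $\cos\theta\to1$, it suffices to prove that, for every $\eta>0$ and all large $K$,
$$\mu(0)-\mu(q)\le(1+\eta)I(q). \tag{4}$$

*Comparison with the continuum.* Extend $f$ to a continuous function $F$ that vanishes outside the diamond $|u|+|v|\le K+1$. Take $F$ bilinear on the unit squares contained in the diamond, and affine on the half-squares along its boundary.

For a unit square, let $e_1$ and $e_2$ be half the sum of the squared increments of $f$ on its two horizontal and its two vertical edges. Then, integrating over the square,
$$\int F_u^2\le e_1,\qquad\int F_v^2\le e_2,\qquad\int F^2\ge\frac14\sum_{\rm corners}f^2-\frac{e_1+e_2}6 .$$
For a bilinear square, the last bound follows by applying twice the identity $\int_0^1g^2=\frac12(g(0)^2+g(1)^2)-\frac16(g(1)-g(0))^2$, valid for affine $g$. For a boundary square, all three bounds are equalities.

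The function $F$ is supported in both strips $|u\pm v|\le K+1$. Wirtinger's inequality along the lines of direction $(\sqrt\alpha,\pm\sqrt\beta)$ gives
$$\int(\sqrt\alpha F_u\pm\sqrt\beta F_v)^2\ge\theta^2(\sqrt\alpha+\sqrt\beta)^2\int F^2 .$$
Averaging over the two signs, we obtain for $\|f\|=1$
$$Q_q(f)\ge\big(1+\sqrt{1-q^2}\big)\Big(1-\frac{E_1+E_2}6\Big).$$

If $\min(\alpha,\beta)\ge\theta$, a minimizer has $E_1+E_2\le2\theta$. Otherwise $\sqrt{1-q^2}\le2\sqrt\theta$, and we use the one-dimensional bounds $E_1,E_2\ge2(1-\cos\theta)$. In both cases, uniformly in $q$ as $K\to\infty$,
$$\mu(q)\ge1+\sqrt{1-q^2}-o(1). \tag{5}$$
By (2), this proves (4) for $|q|\ge1/2$.

*Small correlations.* Write $Q_q=Q_0+qQ'$, and $f=g+g'$ with $g$ symmetric and $g'$ antisymmetric under $(i,j)\mapsto(j,i)$. We use the same letters for the associated bilinear forms. The exchange preserves $Q_0$ and changes the sign of $Q'$. Therefore $Q_0(g,g')=0$ and $Q'(g)=Q'(g')=0$.

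The function $g'$ is odd in the position of the second walk. On such functions the eigenvalues of $P\otimes P$ are at most $\cos\theta\cos2\theta$. Hence $Q_0(g')\ge(5-o(1))\|g'\|^2$.

Put $\mu_*=\mu(0)-0.21$ and $W=Q_0-\mu_*\|\cdot\|^2$. For large $K$,
$$W(g)\ge0.21\|g\|^2,\qquad W(g')\ge2.21\|g'\|^2 .$$
By (5), $\mu(3/5)\ge\mu_*$ for large $K$, so the form $W+\frac35Q'$ is non-negative. Applying it to $g+tg'$ for all real $t$ gives $|Q'(g,g')|\le\frac53\sqrt{W(g)W(g')}$. It follows that
$$2|q\,Q'(g,g')|\le3.1\,q^2\,W(g)+0.9\,W(g').$$
For $|q|\le1/2$ we conclude that
$$Q_q(f)-\mu_*\|f\|^2\ge(1-3.1q^2)W(g)+0.1\,W(g')\ge0.21(1-3.1q^2)\|f\|^2 .$$
Thus $\mu(0)-\mu(q)\le0.651\,q^2\le I(q)$, which completes the proof of (4). □

### 7.3 Additional File 3: Proof of Theorem 2

For a word $\xi$, let $V_K(\xi)$ be the smallest number of defects of a $K$-target.

**Lemma 4.** *Inserting or deleting one letter changes $V_K$ by at most 1.*

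*Proof.* It suffices to show that neither operation increases $V_K$ by more than 1. For an insertion, insert a 0 in the target. For a deletion at a place where $y_j=0$, delete that entry.

Suppose that $y_j\ne0$. The path of partial sums starts and ends at 0. So step $j$ is the first or the last step of an excursion beyond the edge that it crosses, on the side away from 0. Replace both end steps of this excursion by 0. This moves the excursion one unit towards 0 and gives another $K$-target. Deleting entry $j$ then leaves at most one new defect. □

**Lemma 5.** *Assume (A1). For every $\gamma>0$ there are a partition of $[0,T]$ into equal bins $J_1,\dots,J_R$ and a process $\tilde N$, coupled with $N$, such that:*

- *$\tilde N$ has the same count as $N$ in every bin;*
- *given these counts, the spikes of $\tilde N$ are independent and uniform in their bins;*
- *$\mathbb E[|N|\mathbf 1_{N\ne\tilde N}]\le\gamma$.*

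*Proof.* Given $|N|=k$, the spikes listed in random order have a density $f_k$ on $[0,T]^k$, by (A1). The corresponding density for $\tilde N$ is obtained by averaging $f_k$ over each product of bins. It converges to $f_k$ in $\mathbb L_1$ as $R\to\infty$. Use a maximal coupling within each product of bins, and then dominated convergence in $k$. □

We apply this coupling independently to each trial, and call the $\tilde N^{(i)}$ the *jittered* trials. The *type* of a trial is its vector $\tau=(\tau_1,\dots,\tau_R)$ of bin counts, and $|\tau|=\sum_p\tau_p$. Given the types, the orders of the jittered spikes in the different bins are independent and uniform.

By Lemma 4 and the law of large numbers, w.h.p. jittering changes $V_K$ by at most $(2\gamma+o(1))n$. This holds simultaneously for all signings of all subsets of the trials.

**The lower bound.** Here the word consists of all $L$ spikes of the sample. It suffices to show that $D_n>K$ w.h.p. for every integer $K$ with $K+1<a\sqrt{\Lambda/(1-p_0)}$. This is clear for $K\le0$. For $K\ge1$ the condition reads
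$$\Lambda\theta^2/2>(1-p_0)\log2. \tag{6}$$

Suppose that $D_n\le K$. Appending at most $K$ letters to the optimal word makes it a $K$-target, so it has $V_K\le K$ by Lemma 4. Outside an event of vanishing probability, some signing therefore has a jittered word with $V_K\le v:=\lfloor3\gamma n\rfloor$.

Condition on the types and fix a signing. Its jittered word is uniform among the words with prescribed lengths $L_p$ and sums $s_p$ in the bins. The bound $V_K\le v$ is possible only if $\sum_p|s_p|\le2KR+2v$. In that case, since $I(q)\le|q|$, the number of such words is
$$\prod_p\binom{L_p}{(L_p+s_p)/2}\ge(L+1)^{-R}\,2^{L-2KR-2v}.$$

Let $H=\sum_{j\le v}\binom Lj$. By (3), at most $H(2\cos\theta)^L$ targets have at most $v$ zeros. Each is within Hamming distance $v$ of at most $2^vH$ words. So the conditional probability that $V_K\le v$ is at most $4^{KR}(L+1)^R\,8^vH^2\cos^L\theta$.

W.h.p. $L=(\Lambda+o(1))n$ and there are $(1-p_0+o(1))n$ non-empty trials. Also $\cos\theta\le e^{-\theta^2/2}$. The union bound over the signings of the non-empty trials is then at most
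$$\exp\Big(n\big[(1-p_0)\log2-\Lambda\theta^2/2+\chi(\gamma)+o(1)\big]\Big),$$
where $\chi(\gamma)\to0$ as $\gamma\to0$. By (6), this tends to 0 if $\gamma$ is small enough.

**The upper bound.** Take $\varepsilon$ from Lemma 2, put $\gamma=\varepsilon/4$, and take the bins from Lemma 5. Choose $k\ge1$ so large that
$$\mathbb E[|N|\mathbf 1_{|N|>k}]\le\gamma,\qquad\mathbb E[N(J_p)\mathbf 1_{|N|\le k}]\ge\tfrac23\mathbb EN(J_p)\quad\text{for all }p .$$

Retain the ordinary trials with at most $k$ spikes. Drop at most one of each type, so that the number $n_\tau$ of retained trials of type $\tau$ is even. The number of types is bounded independently of $n$. Put $L_p=\sum_\tau n_\tau\tau_p$ and $w_{\tau p}=n_\tau\tau_p/L_p$.

The reserve takes asymptotically half of the one-spike trials, so the limit of $L_p/n$ is at least $\frac13\mathbb EN(J_p)>0$. By the definition of $r$, w.h.p.
$$\sum_\tau w_{\tau p}(|\tau|-\Lambda)_+\le4r\quad\text{for all }p. \tag{7}$$
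We condition on the types, assuming (7) and that all the $L_p$ are of order $n$.

*Second moment.* Let $\Sigma$ be the set of signings of the retained trials that have sum 0 within every type. Their words have sum 0 in every bin. Let $Z$ count those whose jittered word has all its partial sums in $[-K,K]$. By (3),
$$\mathbb EZ\ge\#\Sigma\,\prod_p\frac{\cos^{L_p}\theta}{K+1}.$$

For $\sigma,\sigma'\in\Sigma$, let $q_\tau$ be the average of $\sigma_i\sigma'_i$ over type $\tau$, and put $\bar q_p=\sum_\tau w_{\tau p}q_\tau$. The proportion of pairs with given values $(q_\tau)$ is
$$\prod_\tau\binom{n_\tau/2}{n_\tau(1+q_\tau)/4}^2\Big/\binom{n_\tau}{n_\tau/2}\le\prod_\tau(n_\tau+1)\,2^{-n_\tau I(q_\tau)} .$$

In bin $p$, the two words form a uniform arrangement of the symbols $++,--,+-,-+$. The first two symbols have frequency $(1+\bar q_p)/4$ and the last two have frequency $(1-\bar q_p)/4$. An i.i.d. sequence with these probabilities has exactly these frequencies with probability at least $(L_p+1)^{-4}$. Hence both walks stay in $[-K,K]$ in this bin with probability at most $(L_p+1)^4\rho(\bar q_p)^{L_p}$.

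There are polynomially many vectors $(q_\tau)$. For $K\ge K_\eta$, Lemma 3 therefore gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le n^{O(1)}\max_{(q_\tau)}\exp\Big((1+\eta)\frac{\theta^2}2\sum_pL_pI(\bar q_p)-\log2\sum_\tau n_\tau I(q_\tau)\Big). \tag{8}$$

*Comparison of the two sums.* There is $c_\eta$ such that
$$I(x+z)\le(1+\eta)I(x)+c_\eta z^2\quad\text{whenever }|x|,|x+z|\le1. \tag{9}$$
Indeed, $I(q)/q^2$ is continuous and positive on $[-1,1]$. So there is $\kappa>0$ such that $I(x+z)\le(1+\eta)I(x)$ when $|z|\le\kappa|x|$. Otherwise $I(x+z)\le(1+1/\kappa)^2z^2$ by (2).

Put $u_\tau=(|\tau|-\Lambda)_+/|\tau|$, and write $\bar q_p=x_p+z_p$ with $z_p=\sum_\tau w_{\tau p}u_\tau q_\tau$. Since $I$ is convex and $I(0)=0$,
$$\sum_pL_pI(x_p)\le\sum_\tau n_\tau|\tau|(1-u_\tau)I(q_\tau)\le\Lambda\sum_\tau n_\tau I(q_\tau).$$
By Cauchy–Schwarz and (7),
$$z_p^2\le\Big(\sum_\tau w_{\tau p}u_\tau|\tau|\Big)\Big(\sum_\tau w_{\tau p}\frac{q_\tau^2}{|\tau|}\Big)\le4r\sum_\tau w_{\tau p}\frac{q_\tau^2}{|\tau|}.$$
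Hence $\sum_pL_pz_p^2\le4r\sum_\tau n_\tau q_\tau^2\le8r\sum_\tau n_\tau I(q_\tau)$. With (9), this gives
$$\sum_pL_pI(\bar q_p)\le(1+\eta)(\Lambda+8c_\eta r)\sum_\tau n_\tau I(q_\tau).$$

Choose
$$K=\max\Big(K_\eta,\ \big\lceil(1+\eta)a\sqrt{\Lambda+8c_\eta r}\,\big\rceil\Big).$$
Then the exponent in (8) is non-positive, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge n^{-O(1)}$.

*Return to the true sample.* Let $V^*$ be the minimum over $\Sigma$ of $V_K$ for the jittered word. It vanishes when $Z>0$. It is a function of $O(n)$ independent spike positions, and moving one spike changes it by at most 2, by Lemma 4. McDiarmid's inequality, applied to the lower tail, gives $\mathbb EV^*=O(\sqrt{n\log n})$. Thus $V^*=o(n)$ w.h.p.

Take a minimizing signing, and give alternating signs to the ordinary trials that were not retained. Reinserting their spikes costs at most $(\gamma+o(1))n$ defects. Undoing the jitter costs at most $(2\gamma+o(1))n$. W.h.p. we have thus signed the true ordinary trials with $|\sum_i\sigma_i|\le1$ and $V_K\le\varepsilon n$. Lemma 2 gives $D_n\le K+20$. The upper bound follows with $C_\eta=\max(8c_\eta,K_\eta+21)$. □

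### 7.4 Additional File 4: Proofs of Theorems 3, 4 and 5

**Proof of Theorem 3.** Theorem 1 of [4] states the following. For $j=0,1,2$, order $\{0,1,2\}^h$ lexicographically after adding $j$ modulo 3 to every digit. Then, for every signing, some initial segment of one of these three orders has a sum of absolute value at least $h/3+1$.

Let $N$ be, with probability $1/3$ each, empty, a single uniform spike on $[0,3]$, or the triple
$$\Big\{\,j+\sum_{l\ge1}\big((x_l+j)\bmod3\big)3^{-l}\ :\ j=0,1,2\Big\},$$
where the $x_l$ are i.i.d. uniform digits. The mean intensity is constant and (A2) holds.

Fix $h$, and let $3^d\le n<3^{d+1}$. Each $w\in\{0,1,2\}^d$ determines three intervals of length $3^{-d}$, which contain the triples whose digits begin with $w$. Almost surely, each non-empty trial meets the intervals of exactly one $w$. Call $w$ *full* if the trials meeting its intervals are exactly $3^h$ triples, and their next $h$ digits take every possible value once.

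The number of trials attached to $w$ is binomial with mean in $[2/3,2]$. So, for large $n$, $w$ is full with probability at least some $c_h>0$. The number of full $w$ has mean at least $c_hn/3$. Its variance is $O(n)$, because replacing one trial changes it by at most 2. Hence w.h.p. some $w$ is full.

The three intervals of a full $w$ display the three orders above and contain no other spike. For every $\mathcal S$, the function $\Delta_{\mathcal S}$ therefore has an increment of absolute value at least $h/3$. So $D_n\ge h/6$ w.h.p., and $h$ is arbitrary. □

**Proof of Theorem 4.** Both $D_n$ and the procedure depend only on the order of the spikes. By time rescaling, we may take $N$ of intensity 1 on $[0,\Lambda]$. Then (A1) holds with $C=1$, and (A2) holds with $p_0=\delta=e^{-\Lambda}$. Mecke's formula gives
$$\mathbb E[N(B)(|N|-\Lambda)_+]=|B|\,\mathbb E(|N|+1-\Lambda)_+\le|B|(1+\sqrt\Lambda).$$
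Thus $r\le1+\sqrt\Lambda$, and Theorems 1 and 2 apply. □

**Proof of Theorem 5(i).** There is $\omega$ such that the total intensity of the network is at most $\omega$ times one plus the number of past spikes. By thinning, its spikes form a subset of the birth times of a Yule process of rate $\omega$. These birth times form a Poisson process with random intensity $\zeta\omega e^{\omega t}$, where $\zeta$ is a standard exponential variable [16]. Their $k$th factorial moment density is thus at most $k!(\omega e^{\omega T})^k$. This gives (A1) for each neuron and for the trains placed end to end.

The network is silent with probability at least $e^{-\omega T}$. The event that its only spike is a spike of neuron $m$ at time $t$ has density at least $\nu^{(m)}e^{-2\omega T}$. This gives (A2) in both cases.

Finally, the difference for one neuron is an increment of the difference for the trains placed end to end. It is therefore at most twice the bound of Theorem 1.

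**Proof of Theorem 5(ii).** By Theorem 2, it suffices to show that $\Lambda\ge cT$ and $r=O(\sqrt T)$. The constants below do not depend on $t$ or $T$. We construct the network from independent Poisson measures $\Pi_m$ on the quadrant, as in [15]: a point $(t,z)$ of $\Pi_m$ is a spike of neuron $m$ when $z\le\lambda^{(m)}(t)$. Let $(\mathcal F_t)$ be their filtration.

*Bounds on the intensity.* The network is dominated by the stationary linear Hawkes process with interaction functions $|h^{(m)}_{m'}|$. This is a Poisson cluster process [17], and its clusters are subcritical. Its count on an interval of length $A$ has a finite second moment, and is zero with positive probability. Now $\lambda^{(m)}(t)$ is bounded by an affine function of the number of spikes in $[t-A,t)$, and it equals $\nu^{(m)}$ when there is none. Therefore, for all $m$,
$$\mathbb E\lambda^{(m)}(t)\ge c>0,\qquad\mathbb E\big[\lambda^{(m)}(t)^2\big]\le c'. \tag{10}$$
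In particular $\Lambda\ge cT$.

*Effect of one extra spike.* Add a point $(t,z)$ to $\Pi_{m_0}$. Nothing changes unless $z\le\lambda^{(m_0)}(t)$, in which case a spike is created at $t$. Let $v_m$ be the conditional expectation, given $\mathcal F_t$, of the number of spikes of neuron $m$ in $(t,T]$ that belong to exactly one of the two versions. It is finite by the domination used in (i).

These spikes occur at a rate equal to the absolute difference of the two intensities, and $x\mapsto x_+$ is 1-Lipschitz. Hence
$$v_m\le\Gamma_{m,m_0}+\sum_{m'}\Gamma_{m,m'}v_{m'} .$$
The conditional expectation of the absolute change in $|N|$ is thus at most $G$, the sum of the entries of $\sum_{k\ge0}\Gamma^k$.

*Variance.* By the Clark–Ocone formula [18], the variance of a square-integrable functional of the $\Pi_m$ is the expected integral, over all added points, of the squared conditional mean of the resulting change given the past. By (10), this yields
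$$\operatorname{Var}|N|\le G^2\sum_{m'}\int_0^T\mathbb E\lambda^{(m')}(t)\,dt=O(T).$$

*Conclusion.* Let $N^{+t}$ be the train of neuron $m$ when a spike of that neuron is added at $t$. Mecke's formula, Cauchy–Schwarz and (10) give
$$\begin{aligned}
\mathbb E[N(B)(|N|-\Lambda)_+]&=\int_B\mathbb E\big[\lambda^{(m)}(t)\,(|N^{+t}|-\Lambda)_+\big]\,dt\\
&\le\int_B\Big(\sqrt{c'\operatorname{Var}|N|}+G\,\mathbb E\lambda^{(m)}(t)\Big)dt\\
&\le\Big(\frac{\sqrt{c'\operatorname{Var}|N|}}c+G\Big)\,\mathbb EN(B).
\end{aligned}$$
Thus $r=O(\sqrt T)=o(\Lambda)$ as $T\to\infty$, and Theorem 2 gives the result. □
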